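\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Correction and a Short Convergence Proof for the Inexact Regularized
Quasi-Newton Algorithm for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Li and Han proposed a quasi-Newton method for monotone variational
inequalities which combines unit steps with hyperplane projections. Their main
theorem asserts that the iterates are bounded and converge to a solution. We
show that both assertions are false as stated. We then give a short,
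self-contained proof of both under one extra condition: the accepted unit steps
have finite total length. One scalar comparison per iteration enforces this
condition, and no Lipschitz assumption is needed. We also derive the local
estimates from a single inequality, and show that the extra comparison leaves
the local rate unchanged.
\end{abstract}

\section{Introduction}

Consider a nonempty closed convex set $C\subseteq\R^n$ and a continuous mapping
$F:C\to\R^n$ which is monotone, that is, $\ip{F(x)-F(y)}{x-y}\ge0$ for
$x,y\in C$. We study the variational inequality
\begin{equation}\label{vip}
x^*\in C,\qquad \ip{F(x^*)}{x-x^*}\ge0\quad\forall\,x\in C.
\end{equation}
Its solution set $S$ is assumed to be nonempty.

Newton's method for \eqref{vip} can be globalized by descent on a merit
function \cite{MD,TFI}, or by projection onto a hyperplane separating the
iterate from $S$, as in the work of Solodov and Svaiter \cite{SS99,SS00,Sol}.
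Hybrid methods, which accept a Newton step when it reduces a residual and
otherwise take a safe step, appear in \cite{XLWZ,GOV}. Themelis and Patrinos
\cite{TP} and Zhang, O'Donoghue and Boyd \cite{ZOB} obtain convergence of the
whole sequence in hybrid fixed-point methods by making the unsafe steps
summable.

Ye, Li and Han \cite{YLH} added quasi-Newton matrices and a merit test for unit
steps to the method of \cite{SS00}. Their main result \cite[Theorem 5]{YLH}
claims that the iterates of this algorithm, called IRQN, are bounded and
converge to a solution. If finitely many unit steps occur, their proof refers
to \cite{SS00}. Otherwise it infers that the merit function tends to zero, and
from this that the iterates converge. Both inferences fail. A projection step
can undo the decrease made by a unit step, and the iterates can escape to
infinity while the merit function tends to zero.

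The theorem therefore cannot be proved as stated, and we prove a corrected
form. Our results are the following.
\begin{itemize}
\item[(i)] There is an unbounded IRQN sequence in $\R^3$ satisfying every
hypothesis of \cite[Theorem 5]{YLH} (Ex~1 in Section~\ref{sec:ex}).
\item[(ii)] Both conclusions of that theorem hold if the unit steps have finite
total length (Theorem~\ref{thm:global}). This covers the case for which
\cite{YLH} refers to \cite{SS00}. It covers every run once a safeguard modeled
on \cite{ZOB} is added.
\item[(iii)] The local results \cite[Theorems 6 and 8]{YLH}, with one constant
corrected, hold under fewer assumptions. In that setting the safeguard is
eventually inactive (Theorems~\ref{thm:local} and~\ref{thm:unit}).
\end{itemize}
The separation estimates come from the framework of \cite{SS00}, and the use of
summable perturbations is the standard quasi-Fej\'er argument \cite{Com}. We
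prove everything we need from both. The simplification lies in how they are
combined. One contradiction argument excludes the three kinds of step in turn,
so there is no case distinction on the number of unit steps or on the limiting
step size, and no passage to the limit in the subproblems.

Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:alg} states
the method and analyzes one iteration. Sections~\ref{sec:global}
and~\ref{sec:local} treat global and local convergence. Section~\ref{sec:ex}
contains the counterexamples, and Section~\ref{sec:end} concludes.

\medskip\noindent
Notations. The norm is Euclidean, and $P_C$ is the projection onto $C$. A
matrix $B$, not necessarily symmetric, is positive semidefinite if
$\ip{Bu}{u}\ge0$ for all $u$.

\section{Preliminaries}\label{sec:pre}

The projection $P_C$ is nonexpansive, and $p=P_C(u)$ holds exactly when
$p\in C$ and $\ip{p-u}{w-p}\ge0$ for all $w\in C$. Hence the residual
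\[
r(x)=\|x-P_C(x-F(x))\|
\]
is continuous on $C$ and vanishes exactly on $S$. For $\alpha>0$, Fukushima's
merit function \cite{Fuk} is
\begin{equation}\label{merit}
f_\alpha(x)=\max_{w\in C}\Big\{\ip{F(x)}{x-w}-\frac\alpha2\|x-w\|^2\Big\}.
\end{equation}
The following variants of bounds in \cite{Taji,TFI} are used only in
Section~\ref{sec:local}.

\begin{lemma}\label{lem:merit}
Let $x^*\in S$ and $x\in C$. Then
\[
f_\alpha(x)\le\ip{F(x^*)}{x-x^*}+\frac1{2\alpha}\|F(x)-F(x^*)\|^2.
\]
If $\ip{F(x)-F(x^*)}{x-x^*}\ge\mu\|x-x^*\|^2$ with $\mu>0$, then
$f_\alpha(x)\ge\frac{t\mu}2\|x-x^*\|^2$, where $t=\min(1,\mu/\alpha)$.
\end{lemma}

\begin{proof}
For $w\in C$, \eqref{vip} gives
$\ip{F(x)}{x-w}\le\ip{F(x^*)}{x-x^*}+\|F(x)-F(x^*)\|\,\|x-w\|$.
Insert this in \eqref{merit} and maximize over $\|x-w\|$ to get the first
bound. For the second, $w=x+t(x^*-x)$ gives
$f_\alpha(x)\ge(t\mu-\alpha t^2/2)\|x-x^*\|^2$, and $\alpha t\le\mu$.
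\end{proof}

\section{Inexact Regularized Quasi-Newton Method}\label{sec:alg}

Given $x_k\in C$, a positive semidefinite $B_k$ and $\mu_k>0$, the subproblem
is the variational inequality on $C$ for
\[
\varphi_k(z)=F(x_k)+(B_k+\mu_kI)(z-x_k).
\]
It has a unique solution $\hat z_k$, because $z\mapsto P_C(z-s\varphi_k(z))$ is
a contraction for small $s>0$. For an approximate solution $z_k\in C$, write
\[
d_k=z_k-x_k,\qquad g_k=\varphi_k(z_k),\qquad p_k=P_C(z_k-g_k),\qquad
e_k=z_k-p_k.
\]
The choice $z_k=\hat z_k$ gives $e_k=0$. In general, the characterization of
$P_C$ gives
\begin{equation}\label{proj}
\ip{g_k-e_k}{w-p_k}\ge0\quad\forall\,w\in C.
\end{equation}

\begin{algo}[IRQN with safeguard $\Delta$]\label{alg}\leavevmode
\begin{description}
\item[S0.] Choose $x_0\in C$, $\alpha>0$, $\beta,\gamma,\eta,\lambda\in(0,1)$,
$\Delta\in(0,\infty]$ and a positive semidefinite $B_0$. Set $k=0$.
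\item[S1.] Stop if $r(x_k)=0$. Otherwise choose $\mu_k>0$, $\rho_k\in[0,1)$ and
$z_k\in C$ with
\begin{equation}\label{inexact}
\|e_k\|\le\rho_k\mu_k\|d_k\|,\qquad
\ip{e_k}{g_k+d_k}\le\rho_k\mu_k\|d_k\|^2.
\end{equation}
\item[S2.] Let $j_k$ be the number of unit steps taken so far. If
\begin{equation}\label{unit}
f_\alpha(z_k)\le\gamma f_\alpha(x_k)\qquad\text{and}\qquad
\|d_k\|\le\frac{\Delta}{(j_k+1)^2},
\end{equation}
take the \emph{unit step} $x_{k+1}=z_k$ and go to S5.
\item[S3.] Put $y_k=p_k$ and $v_k=F(p_k)-g_k+e_k$. If
\begin{equation}\label{prox}
\|v_k+\mu_k(p_k-x_k)\|\le\eta\mu_k\|p_k-x_k\|,
\end{equation}
go to S4. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$
with
\begin{equation}\label{search}
-\ip{F(x_k+td_k)}{d_k}\ge\lambda(1-\rho_k)\mu_k\|d_k\|^2,
\end{equation}
and reset $y_k=x_k+t_kd_k$ and $v_k=F(y_k)$.
\item[S4.] Take the \emph{projection step}
\[
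x_{k+1}=P_C\Big(x_k-\sigma_k\frac{v_k}{\|v_k\|}\Big),\qquad
\sigma_k=\frac{\ip{v_k}{x_k-y_k}}{\|v_k\|}.
\]
\item[S5.] Choose a positive semidefinite $B_{k+1}$, increase $k$ by one and
return to S1.
\end{description}
\end{algo}

\begin{remark}
For $\Delta=\infty$ this is the algorithm of \cite{YLH} with stopping tolerance
zero, apart from two points. First, we allow more general parameters and
matrices; in particular we do not require $\mu_k\downarrow0$ or
$\rho_k\downarrow0$. Second, the line search printed in \cite{YLH} lacks the
factor $\mu_k$ in \eqref{search}, and may then fail to terminate (Ex~3(a)).
Remark~\ref{rem:compare} covers the printed version as well.
\end{remark}

\begin{lemma}\label{lem:step}
If $r(x_k)>0$, then iteration $k$ is well defined, and
\begin{align}
-\ip{F(x_k)}{d_k}&\ge(1-\rho_k)\mu_k\|d_k\|^2,\label{descent}\\
r(x_k)&\le(2+2\mu_k+\|B_k\|)\,\|d_k\|.\label{res}
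\end{align}
If it is a projection step, then
\begin{equation}\label{fejer}
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma_k^2\quad\forall\,x^*\in S.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $k$. Since $x-p=e-d$, taking $w=x$ in \eqref{proj} gives
$\ip gd\le\ip e{g+d}\le\rho\mu\|d\|^2$. As $\ip gd\ge\ip{F(x)}d+\mu\|d\|^2$,
this proves \eqref{descent}. By nonexpansiveness,
\[
r(x)\le\|x-p\|+\|p-P_C(x-F(x))\|\le\|e-d\|+\|d-(B+\mu I)d\|,
\]
which proves \eqref{res}. Thus $d\ne0$, and the line search terminates by
\eqref{descent} and the continuity of $F$.

In a projection step we claim that
\begin{equation}\label{sep}
\ip v{y-x^*}\ge0,\qquad \ip v{x-y}>0.
\end{equation}
Since $y\in C$, monotonicity gives
$\ip{F(y)}{y-x^*}\ge\ip{F(x^*)}{y-x^*}\ge0$. After a line search, this and
\eqref{search} prove \eqref{sep}. If \eqref{prox} holds instead, adding
\eqref{proj} with $w=x^*$ proves the first inequality, and \eqref{prox} gives
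\begin{equation}\label{proxbounds}
\ip v{x-p}\ge(1-\eta)\mu\|x-p\|^2,\qquad \|v\|\le(1+\eta)\mu\|x-p\|.
\end{equation}
Here $p\ne x$, for otherwise $v=0$, so $F(x)=g-e$, and $x\in S$ by
\eqref{proj}. This proves \eqref{sep}. Hence $v\ne0$ and
$\ip v{x-x^*}/\|v\|\ge\sigma>0$, so that
\[
\|x_{k+1}-x^*\|^2\le\Big\|x-x^*-\sigma\frac v{\|v\|}\Big\|^2
\le\|x-x^*\|^2-\sigma^2.\qedhere
\]
\end{proof}

\section{Global Convergence}\label{sec:global}

If Algorithm~\ref{alg} stops, it has found a solution, so we consider infinite
runs. Let $U$ be the set of indices of the unit steps.

\begin{assumption}\label{ass:sum}
$\sum_{k\in U}\|d_k\|<\infty$.
\end{assumption}

This is automatic when $\Delta<\infty$, since the sum is at most
$\Delta\sum_{j\ge1}j^{-2}$. For $\Delta=\infty$ it holds, for instance, when
$U$ is finite.

\begin{theorem}\label{thm:global}
Let $F$ be continuous and monotone on $C$, let $S\ne\emptyset$, and let
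$\{x_k\}$ be generated by Algorithm~\ref{alg} and satisfy
Assumption~\ref{ass:sum}. Then $\{x_k\}$ is bounded. Suppose also that, for
some $C_1,C_2>0$ and all large $k$,
\begin{equation}\label{param}
C_2\,r(x_k)\le\mu_k\le C_1,\qquad \rho_k\le\bar\rho<\min(1,1/C_1),
\end{equation}
and that either $\mu_k\to0$ or $\{B_k\}$ is bounded. Then $\{x_k\}$ converges
to a point of $S$.
\end{theorem}

\begin{proof}
By \eqref{fejer} and the triangle inequality,
\[
\|x_l-x^*\|\le\|x_k-x^*\|+\sum_{i\in U,\ i\ge k}\|d_i\|
\qquad(l\ge k,\ x^*\in S).
\]
So $\{x_k\}$ is bounded, and if it has a cluster point in $S$, it converges to
that point. As $r$ is continuous, it remains to show that $\liminf r(x_k)=0$.

Suppose not. By \eqref{param}, $\mu_k$ is bounded away from zero, so $\{B_k\}$
is bounded by hypothesis. Put $a_k=(1-\rho_k)\mu_k\|d_k\|$. By \eqref{res}
there is $c>0$ such that
\[
\|d_k\|\ge c\quad\text{and}\quad a_k\ge c\qquad\text{for all large }k.
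\]
Also $a_k\le\|F(x_k)\|$ by \eqref{descent}, so $\{d_k\}$ is bounded. Thus all
segments $[x_k,z_k]$ lie in a compact subset of $C$, on which $F$ is bounded
and uniformly continuous.

Since $\|d_k\|\ge c$, Assumption~\ref{ass:sum} allows only finitely many unit
steps. Summing \eqref{fejer} then gives $\sigma_k\to0$. If \eqref{prox} holds
for a large $k$, then \eqref{proxbounds} and \eqref{inexact} give
\[
\sigma_k\ge\frac{1-\eta}{1+\eta}\,\|d_k-e_k\|
\ge\frac{1-\eta}{1+\eta}\,(1-\bar\rho C_1)\,c,
\]
so this too happens only finitely often. Hence the line search is used for all
large $k$, and \eqref{search} gives
\[
\lambda c\,\|y_k-x_k\|\le\ip{F(y_k)}{x_k-y_k}=\sigma_k\|F(y_k)\|\to0.
\]
In particular $t_k<1$ for large $k$, so the preceding trial point
$w_k=x_k+(y_k-x_k)/\beta$ violates \eqref{search}. Comparing with
\eqref{descent}, we obtain
\[
\|F(w_k)-F(x_k)\|\ge\frac{\ip{F(w_k)-F(x_k)}{d_k}}{\|d_k\|}
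>(1-\lambda)a_k\ge(1-\lambda)c.
\]
Since $w_k-x_k\to0$, this contradicts uniform continuity.
\end{proof}

\begin{remark}\label{rem:compare}
Apart from Assumption~\ref{ass:sum}, all these hypotheses are present in
\cite[Theorem 5]{YLH}, where $S\ne\emptyset$ is implicit and $\mu_k\to0$ is
part of the algorithm. Local Lipschitz continuity, positive definiteness of
$B_k$ and $\rho_k\to0$ are not needed.

When $\mu_k\to0$, \eqref{param} already gives $r(x_k)\to0$, and the first
paragraph of the proof suffices. That paragraph uses only the positivity of the
right side of \eqref{search}. It therefore applies also to the line search
printed in \cite{YLH}, whenever that search terminates. The rest of the proof
serves adaptive rules such as $\mu_k=r(x_k)$, for which $\mu_k\to0$ is not
known in advance.
\end{remark}

\section{Local Convergence}\label{sec:local}

Fix $x^*\in S$ and write $h_k=\|x_k-x^*\|$. The following assumptions are among
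those of \cite[Theorem 6]{YLH}, where $C_3$ is called $C_1$.

\begin{assumption}\label{ass:F}
The mapping $F$ is defined and differentiable on an open ball $X$ centered at
$x^*$. On $X$, its Jacobian $\nabla F$ is $L_2$-Lipschitz,
$\|\nabla F(x)\|\le L_1$, and $\ip{\nabla F(x)u}u\ge\mu\|u\|^2$ for all
$u\in\R^n$, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{ass:B}
We have $\rho_k\to0$ and, for all large $k$ with $x_k\in X$,
\[
\mu_k\le C_3h_k,\qquad \|(B_k-\nabla F(x_k))d_k\|\le\delta_k\|d_k\|,\qquad
\delta_k\le\mu/16.
\]
\end{assumption}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:F} and~\ref{ass:B} hold. There is a constant $K$,
depending only on $L_1,L_2,\mu,\alpha,C_3$ and $\|F(x^*)\|$, such that for all
large $k$ with $h_k$ sufficiently small we have $\|d_k\|\le2h_k$ and
\begin{align}
\|z_k-x^*\|&\le\frac{L_2+8C_3}{2\mu}\,h_k^2+\frac{2\delta_k}\mu\,h_k,
\label{rate}\\
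f_\alpha(z_k)&\le K(h_k^2+\delta_k^2+\rho_k)\,f_\alpha(x_k).\label{meritrate}
\end{align}
Suppose also that $(1+\|M_k\|)/c_k\le C_4$, where $M_k=B_k+\mu_kI$ and $c_k$ is
the least eigenvalue of $(M_k+M_k^\top)/2$. Then \eqref{rate} holds for
$\hat z_k$ as well, with $10C_3$ in place of $8C_3$.
\end{theorem}

\begin{proof}
We omit the index $k$ except on $\mu_k,\rho_k,\delta_k$. Take $k$ large and $h$
small, so that $x\in X$, $(1+L_1+\mu)\rho_k\le1$, $L_2h\le\mu$ and
$\mu_k\le\mu/16$.

\textbf{Step 1.} Let $J=\nabla F(x)$. Since $d=(p-x^*)+e+(x^*-x)$, we have
$g-e=F(x^*)+J(p-x^*)+\xi$, where
\[
\xi=\big[F(x)+J(x^*-x)-F(x^*)\big]+(B-J)d+\mu_kd+(J-I)e.
\]
Now \eqref{vip}, and \eqref{proj} with $w=x^*$, give
\begin{equation}\label{key}
0\le\ip{F(x^*)}{p-x^*}\le\|\xi\|\,\|p-x^*\|-\mu\|p-x^*\|^2.
\end{equation}
Thus $\mu\|p-x^*\|\le\|\xi\|$. The bracket in $\xi$ has norm at most $L_2h^2/2$
by Taylor's formula, so \eqref{inexact} yields
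\[
\mu\|z-x^*\|\le\|\xi\|+\mu\|e\|\le E:=\frac{L_2}2h^2+(\delta_k+2\mu_k)\|d\|.
\]
Hence $\|d\|\le h+E/\mu\le\frac32h+\frac14\|d\|$, that is, $\|d\|\le2h$. It
follows that $E\le\frac12(L_2+8C_3)h^2+2\delta_kh$, which proves \eqref{rate}.
It also follows that $\|e\|\le2C_3\rho_kh^2$, and that $E\le\mu h$, so
$z\in X$.

\textbf{Step 2.} The right side of \eqref{key} is at most
$\|\xi\|^2/(4\mu)\le E^2/(4\mu)$. Since $z=p+e$, Lemma~\ref{lem:merit} gives
\[
f_\alpha(z)\le\Big(\frac1{4\mu}+\frac{L_1^2}{2\alpha\mu^2}\Big)E^2
+\|F(x^*)\|\,\|e\|,\qquad
f_\alpha(x)\ge\frac\mu2\min\Big(1,\frac\mu\alpha\Big)h^2.
\]
The bounds on $E$ and $\|e\|$ now prove \eqref{meritrate}.

\textbf{Step 3.} For the last claim we repeat the argument behind Pang's error
bound \cite{Pang}. Let $u=z-\hat z$. Adding $\ip{\varphi(\hat z)}{p-\hat z}\ge0$
to \eqref{proj} with $w=\hat z$ gives $\ip{Mu-e}{u-e}\le0$, and so
$c\|u\|^2\le(1+\|M\|)\|e\|\,\|u\|$. Therefore
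$\|u\|\le2C_3C_4\rho_kh^2\le C_3h^2/\mu$ for large $k$. Add this to
\eqref{rate}.
\end{proof}

\begin{remark}
The quadratic coefficients above are smaller than those in
\cite[Theorem 6]{YLH}, and no bound on $\|B_k-\nabla F(x_k)\|$ is used. The
linear coefficient is stated there as $16\delta_k$, which is false for small
$\mu$ (Ex~3(c)). The proof given there produces $16\delta_k/\mu$, against our
$2\delta_k/\mu$. By \eqref{meritrate}, the merit test is passed once $h_k$,
$\delta_k$ and $\rho_k$ are small. This is \cite[Theorem 8]{YLH}, without the
restriction $\alpha<2\mu$ and without strong monotonicity on all of $C$.
\end{remark}

The next result shows that the safeguard does not affect the local rate.

\begin{theorem}\label{thm:unit}
Let Assumptions~\ref{ass:F} and~\ref{ass:B} hold, let $x_k\to x^*$, and suppose
that $K\delta_k^2\le\gamma/2$ for large $k$. Then, for any
$\Delta\in(0,\infty]$, we have $x_{k+1}=z_k$ for all large $k$. If
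$\delta_k\to0$, the convergence is Q-superlinear.
\end{theorem}

\begin{proof}
By \eqref{meritrate}, the first test in \eqref{unit} holds for large $k$. For
large $k$, a unit step at least halves $h_k$ by \eqref{rate}, and a projection
step does not increase it by \eqref{fejer}. So $2^{j_k}h_k$ is bounded. Since
also $h_k\to0$, we get $(j_k+1)^2\|d_k\|\le2(j_k+1)^2h_k\to0$, whether $j_k$
stays bounded or tends to infinity. Thus the second test also holds for large
$k$. The rate follows from \eqref{rate}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

In this section $C=\R^n$, $\Delta=\infty$, and $\gamma=\lambda=1/2$ as in the
experiments of \cite{YLH}. Then $r(x)=\|F(x)\|$,
$f_\alpha(x)=\|F(x)\|^2/(2\alpha)$ and $e_k=g_k$. The rule
$\mu_k=\alpha\|x_k-P_C(x_k-F(x_k)/\alpha)\|$ of \cite{YLH} becomes
$\mu_k=r(x_k)$.

\subsection{Unbounded Iterates}

The first example refutes \cite[Theorem 5]{YLH}. Like Powell's example for
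coordinate search \cite{Pow}, it uses a piecewise quadratic function of three
variables and moves along the axes in turn.

\medskip\noindent\textbf{Ex 1.}
Let $u_0,u_1,u_2$ be the standard basis of $\R^3$, with indices read modulo
$3$. Put $n_i=u_{i-1}-u_i$ and
\[
F(x)=\sum_{i=0}^2\max\{\ip{n_i}x-0.2,\,0\}\,n_i.
\]
This mapping is Lipschitz, and it is monotone because it is the gradient of a
convex function. Also $0\in S$. For $k\ge-1$ let $\tau_k=2^{-k}/1000$ and
$\ell_k=0.3+7\tau_k$. Define
\[
x_0=(0,\ 0.104,\ 0.206)^\top,\qquad x_{k+1}=z_k=x_k+\ell_ku_k.
\]
Clearly $\|x_k\|\to\infty$. We verify that this is a run of IRQN.

Step $k$ lowers $\ip{n_k}x$ by $\ell_k$, raises $\ip{n_{k+1}}x$ by $\ell_k$ and
leaves $\ip{n_{k-1}}x$ unchanged. By induction,
\[
\big(\ip{n_{k-1}}{x_k},\ \ip{n_k}{x_k},\ \ip{n_{k+1}}{x_k}\big)
=(-0.1-2\tau_k,\ \ 0.2+6\tau_k,\ -0.1-4\tau_k).
\]
Hence $F(x_k)=6\tau_kn_k$. Take $\mu_k=r(x_k)=6\sqrt2\,\tau_k$ and
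$\rho_k=100\tau_k$. In the ordered basis $(u_{k-2},u_{k-1},u_k)$, let
\[
B_k=\frac{6\tau_k}{\ell_{k-1}}
\begin{bmatrix}4&-2&0\\-2&3&-1\\0&-1&1-\sqrt2\,\ell_{k-1}\end{bmatrix}.
\]
The matrix in brackets has leading minors $4$, $8$ and
$4-8\sqrt2\,\ell_{k-1}$, which are positive since $\ell_{k-1}\le0.314$. So the
$B_k$ are symmetric, positive definite and bounded. They are quasi-Newton
matrices, since the middle column gives the secant equation
\[
B_k(x_k-x_{k-1})=6\tau_k(-2,3,-1)^\top=F(x_k)-F(x_{k-1})\qquad(k\ge1).
\]
The last column gives $(B_k+\mu_kI)d_k=-(\ell_k/\ell_{k-1})F(x_k)$. Therefore
\[
e_k=g_k=\frac{7\tau_k}{\ell_{k-1}}F(x_k),\qquad
\|e_k\|=\frac{7\tau_k}{\ell_{k-1}\ell_k}\,\mu_k\|d_k\|\le\rho_k\mu_k\|d_k\|.
\]
Since $\ip{e_k}{d_k}<0$ and $\rho_k\mu_k<1$, we also have
$\ip{e_k}{g_k+d_k}\le\|e_k\|^2\le\rho_k\mu_k\|d_k\|^2$. So \eqref{inexact}
holds. Finally $f_\alpha(z_k)=f_\alpha(x_k)/4$, so every unit step is accepted
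and the line search is never reached.

Here $\mu_k\downarrow0$, $\rho_k\downarrow0$, and \eqref{param} holds for all
$k$ with $C_1=C_2=1$ and $\bar\rho=0.1$. Thus every hypothesis of
\cite[Theorem 5]{YLH} holds, and both conclusions fail.

\subsection{A Cycle}

The next example uses the rule $\mu_k=r(x_k)$ without assuming that
$\mu_k\to0$. In that setting the unguarded method can fail even for a strongly
monotone affine mapping, with exact subproblem solutions and a constant
positive definite matrix.

\medskip\noindent\textbf{Ex 2.}
Let $\rho_k=0$, $\mu_k=r(x_k)$, $x_0=(0,0)^\top$ and
\[
F(x)=\begin{bmatrix}16&19\\8&12\end{bmatrix}x-\begin{bmatrix}4\\3\end{bmatrix},
\qquad B_k=\begin{bmatrix}11&12\\12&15\end{bmatrix}.
\]
The mapping is strongly monotone because $16\cdot12>13.5^2$. We have $\mu_0=5$,
$z_0=(\frac14,0)^\top$ and $F(z_0)=(0,-1)^\top$. The merit ratio is $1/25$, so
$x_1=z_0$.

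Next $\mu_1=1$, $z_1=(0,\frac14)^\top$ and $F(z_1)=(\frac34,0)^\top$. The merit
ratio is $9/16>\gamma$, so the unit step is rejected. The test \eqref{prox}
fails. The line search, with or without the factor $\mu_1=1$, accepts $t=1$
because $\frac3{16}\ge\frac1{16}$. Thus $v_1=(\frac34,0)^\top$,
$\sigma_1=\frac14$ and $x_2=x_0$. The iterates alternate between two points
that are not solutions.

A constant $B_k$ is consistent with the cautious BFGS rule \cite{LF} adopted in
\cite{YLH}. With $s_k=x_{k+1}-x_k$ and parameters $\kappa,\nu>0$, that rule
skips the update when $\ip{F(x_{k+1})-F(x_k)}{s_k}/\|s_k\|^2<\kappa\mu_k^\nu$.
Here the quotient equals $16$ and $\mu_k\ge1$, so every update is skipped if
$\kappa>16$.

\subsection{The Remaining Conditions}

\noindent\textbf{Ex 3.} Let $n=1$, $x_0=1$ and $\rho_k=0$.
\begin{itemize}
\item[(a)] \emph{The factor $\mu_k$ in \eqref{search} is needed.} Take
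$F(x)=x/10$, $\mu_0=1/10$ and $B_0=3/10$. Then $z_0=3/4$, and both
\eqref{unit} and \eqref{prox} fail. Without the factor $\mu_0$, the line search
asks for $F(1-t/4)\ge1/8$, which holds for no $t>0$.
\item[(b)] \emph{The last hypothesis of Theorem~\ref{thm:global} cannot be
dropped.} Take $F(x)=x$, $\mu_k=1$ and $B_k=4^{k+1}$. Every step is a
projection step with $x_{k+1}=y_k=z_k=\big(1-(1+4^{k+1})^{-1}\big)x_k$.
Condition \eqref{param} holds, but the limit is positive and $S=\{0\}$.
\item[(c)] \emph{The linear coefficient in \eqref{rate} cannot be replaced by
$16\delta_k$.} Take $\mu=1/100$, $F(x)=\mu x$, $\delta_k=\mu/16$,
$B_k=\mu+\delta_k$ and $\mu_k=r(x_k)$. Then
$z_k/x_k=(1+16x_k)/(17+16x_k)\le17/33$, so all steps are unit steps and
$x_k\to0$. Hence $z_k/x_k\to1/17$, whereas $16\delta_k=1/100$.
\end{itemize}

\section{Conclusion}\label{sec:end}

The global convergence theorem of \cite{YLH} is false as stated, because a
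decrease of the merit function does not control the distance traveled by the
unit steps. When that distance is finite, boundedness and convergence of the
whole sequence follow from the estimates of Lemma~\ref{lem:step} and one
contradiction argument. The second test in \eqref{unit} makes the distance
finite at no extra evaluation of $F$, and it preserves the local unit steps for
which the method was designed.

\end{document}
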